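\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\lhs{\mathit{lhs}}
\def\rhs{\mathit{rhs}}
\def\cl{\mathit{cl}}
\def\tw{\mathit{tw}}
\def\stw{\mathit{stw}}
\def\etw{\mathit{etw}}
\def\Closed{\mathit{Closed}}
\def\up{\mathit{up}}
\def\down{\mathit{down}}
\def\CC{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\EE{\mathcal{E}}
\def\MM{\mathcal{M}}

\begin{document}

\title{Relational Schemas with Bounded Treewidth\\ up to Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlob, Pichler and Wei solve PRIMALITY and other MSO-definable problems of database design by monadic datalog, provided that the incidence graph of the given functional dependencies (FDs) has bounded treewidth. These problems depend only on what the FDs imply, whereas the treewidth depends on how they are written down. Even a shortest set of FDs may have arbitrarily large treewidth although an equivalent set has treewidth~2.

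We show that it suffices for a description of small treewidth to \emph{exist}. Given a set of FDs and a parameter $w$, a deterministic fixed-parameter algorithm either finds an equivalent set over the same attributes with treewidth $2^{O(w\log w)}$, or correctly reports that no equivalent set has treewidth at most $w$. A second algorithm does the same, with a larger elementary bound, for descriptions that may use auxiliary attributes. Both results also hold if the input is a table whose FDs are unknown. Consequently, every MSO query on the closed attribute sets, including PRIMALITY and the tests for third and Boyce--Codd normal form, is fixed-parameter tractable with respect to the least treewidth of any such description.
\end{abstract}

\section{Introduction}

Many basic questions about a relational schema are intractable. For instance, it is NP-complete to decide whether an attribute is prime, i.e., belongs to some key \cite{LO78}. Gottlob, Pichler and Wei \cite{GPW06,GPW08} identified treewidth as a remedy. PRIMALITY and the usual normal form tests can be expressed in Monadic Second Order (MSO) logic, so Courcelle's Theorem \cite{Cou90} applies to them. Moreover, it is shown in \cite{GPW08} that every unary MSO query can be answered in linear time by a monadic datalog program which runs on a tree decomposition of bounded width.

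The hypothesis of these results concerns the list of functional dependencies (FDs) that happens to be supplied. Keys and normal forms, however, do not change when this list is replaced by an equivalent one, a so-called \emph{cover}. A schema may thus have a very simple structure which the given FDs conceal. Removing redundancy does not help: a cover with the fewest FDs and the fewest symbols can have arbitrarily large treewidth while another cover has treewidth~2 (Example~\ref{ex:main}). Furthermore, a subschema of a schema of treewidth~3 need not have any cover of small treewidth (Example~\ref{ex:pairs}). Finally, one often has no FDs at all, but only a table in which they hold.

In this work we deal with all three situations. The \emph{semantic treewidth} of a schema is the least treewidth of a cover. Its \emph{extension treewidth} is the least treewidth of any schema of which it is a subschema. We prove the following results. All algorithms are deterministic, and the degree of their polynomial running time does not depend on $w$.
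\begin{itemize}
\item \emph{Covers.} From any FDs of semantic treewidth at most $w$, a cover of treewidth $2^{O(w\log w)}$ can be computed in time $2^{2^{O(w\log w)}}N^{O(1)}$, where $N$ is the input size (Theorem~\ref{thm:cover}).
\item \emph{Extensions.} From any FDs or any table of extension treewidth at most $w$, an extension whose treewidth is bounded by an elementary function of $w$ can be computed in fixed-parameter time (Theorem~\ref{thm:ext}).
\item \emph{Queries.} Every MSO query on the closed attribute sets is fixed-parameter tractable with respect to the extension treewidth. After a preprocessing step, it is answered by monadic datalog in time linear in the number of attributes (Theorem~\ref{thm:mso}).
\item \emph{Dependency discovery.} If the FDs of a table have a cover of treewidth $w$, then a cover of treewidth $2^{O(w\log w)}$ can be found from the table in fixed-parameter time. The left-hand sides may be arbitrarily long (Theorem~\ref{thm:table}).
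\end{itemize}
No promise on the input is needed. If an algorithm fails, this proves that the width in question exceeds $w$.

There are two main obstacles. First, an FD can usually be written in many equivalent ways, and the choices for different FDs must fit a common tree decomposition which we do not know. We show that they can be made independently: fixing suitable weights on the attributes and always taking the lightest choice yields a cover that fits \emph{every} good decomposition. Second, auxiliary attributes do not occur in the input at all. We therefore pass to canonical families of attribute sets, which inherit the hidden tree structure, and recover a tree from the second derivatives of their generating polynomials.

Width up to equivalence has been studied extensively for conjunctive queries and constraint satisfaction, see \cite{DKV02,CGLP20}. There, equivalence is witnessed by homomorphisms, and the core is an optimal representative. Closer to our setting is the least treewidth of a circuit for a Boolean function, introduced by Jha and Suciu \cite{JS12}. Bova and Szeider \cite{BS17} showed that it is computable and related it to decision diagrams. The ranks used in Section~\ref{sec:ext} appear, over the two-element field, in Boja\'nczyk's hyper-rankwidth \cite{Boj23}. They also appear in the factor rank of de Colnet and Szeider \cite{CS26}, who leave the search for a good tree aside. Junction trees with bags of size $w$ can be learned in time $n^{O(w)}$ \cite{NB04}, but they cannot accommodate FDs longer than a bag. For general tables, detecting a short FD is W[2]-complete \cite{BFS22}, and finding a cover is at least as hard as enumerating hypergraph transversals \cite{Kha95}. We are not aware of an earlier algorithm that bounds the semantic treewidth or the extension treewidth of FDs in polynomial time, even for fixed~$w$.

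Section~\ref{sec:prelim} collects definitions and classical facts. In Section~\ref{sec:light} we study how lightest generating sets behave at a separator. Covers are treated in Section~\ref{sec:cover} and extensions in Section~\ref{sec:ext}. Section~\ref{sec:work} contains the applications, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Schemas, Covers and Tables}

A \emph{schema} $(R,F)$ consists of a set $R$ of $n\ge1$ attributes and a set $F$ of FDs $f\colon L\to b$, where $L=\lhs(f)\subseteq R$ may be empty and $b=\rhs(f)\in R$. The FD is \emph{trivial} if $b\in L$. A set $Z$ \emph{violates} it if $L\subseteq Z$ and $b\notin Z$. A set is \emph{closed under} a set $E$ of FDs if it violates none of them. We write $\cl_E(Z)$ for the least superset of $Z$ closed under $E$, and $Z^+$ for $\cl_F(Z)$. The sets closed under $F$ are just called \emph{closed}. They form a family $\CC$.

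A \emph{derivation} from $Z$ under $E$ is a repetition-free list of attributes and of FDs from $E$ with two properties. Every listed FD is preceded by all attributes of its left-hand side, and every listed attribute outside $Z$ is preceded by an FD that \emph{produces} it, i.e., has it as right-hand side. Every listed attribute belongs to $\cl_E(Z)$, and some derivation lists all of $\cl_E(Z)$.

A \emph{cover} is a set of FDs over $R$ whose family of closed sets is $\CC$. An \emph{extension} is a schema $(R',F')$ with $R\subseteq R'$ and $\cl_{F'}(Z)\cap R=Z^+$ for all $Z\subseteq R$. In this case $\CC$ consists of the sets $Z'\cap R$ with $Z'$ closed under $F'$.

The schema of a \emph{table} with columns $R$ consists of all FDs which hold in the table. The \emph{agree set} of two rows is the set of columns in which they coincide. An FD holds iff no agree set violates it. Hence $Z^+$ is the intersection of the agree sets containing $Z$, where the empty intersection is $R$ (cf.\ \cite{BDFS84}).

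\subsection{Treewidth}

The \emph{incidence graph} of $(R,F)$ has vertex set $R\cup F$ and joins every FD to the attributes occurring in it. A \emph{tree decomposition} of a graph is a tree with a set of vertices, the \emph{bag}, at each node. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The \emph{width} is the largest bag size minus one. As in \cite{GPW08}, $\tw(R,F)$ is the least width of a tree decomposition of the incidence graph. We may assume that the tree has maximum degree at most~3.

\begin{definition}
The \emph{semantic treewidth} $\stw(R,F)$ is the minimum of $\tw(R,F')$ over all covers $F'$. The \emph{extension treewidth} $\etw(R,F)$ is the minimum of $\tw(R',F')$ over all extensions $(R',F')$.
\end{definition}

Clearly $\etw\le\stw\le\tw$. Throughout, $w\ge1$ is an integer and $N$ is the size of the input. We use two known results. A decomposition of width at most $k$ can be found, if it exists, in time $2^{O(k^3)}$ times the size of the graph \cite{Bod96}. If a graph $\Gamma$ has treewidth at least $k$, then it has a \emph{haven}: a map $\beta$ which assigns to each set $X$ of at most $k$ vertices a component $\beta(X)$ of $\Gamma-X$, such that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$ \cite{ST93}.

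\subsection{Critical Sets}

The material of this subsection goes back to Maier \cite{Mai80} and to Guigues and Duquenne \cite{GD86}; see also \cite{Wil94}. We include proofs of the precise statements that we need.

Let $C$ be closed. A set $Q\subseteq C$ is \emph{$C$-saturated} if $Q\cap D$ is closed for every closed $D\subsetneq C$. A non-closed set $P$ with $P^+=C$ is \emph{critical} if it is inclusion-minimal among the $C$-saturated sets with closure $C$. Closures of critical sets are called \emph{essential}. These notions depend on $\CC$ only. For a cover $F$, let
\[
F_{<C}=\{f\in F\mid \lhs(f)^+\subsetneq C\},\qquad Z^{<C}=\cl_{F_{<C}}(Z)\quad\text{for }Z\subseteq C .
\]

\begin{lemma}
\label{lem:crit}
Let $F$ be any cover.
\begin{enumerate}
\item[(1)] A subset of a closed set $C$ is $C$-saturated iff it is closed under $F_{<C}$. Hence $Z^{<C}$ does not depend on the cover. If $Z^+\subsetneq C$, then $Z^{<C}=Z^+$.
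\item[(2)] For every critical set $P$ with $P^+=C$ there is a non-trivial FD $f_P\in F$ with $\lhs(f_P)^+=C$ and $\lhs(f_P)^{<C}=P$. In particular, $P\mapsto f_P$ is injective. The critical sets can be computed from $(R,F)$ in polynomial time.
\item[(3)] If $Z$ is not closed, then $Z$ contains a critical set $P$ such that, for $C=P^+$, the set $Z\cap C$ is $C$-saturated and different from $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $Q$ be closed under $F_{<C}$ and let $D\subsetneq C$ be closed. An FD whose left-hand side lies in $Q\cap D$ belongs to $F_{<C}$, so its right-hand side lies in $Q\cap D$. Conversely, if $Q$ violates $f\in F_{<C}$, then so does $Q\cap\lhs(f)^+$. Finally, if $Z^+\subsetneq C$, then every FD with left-hand side in $Z^+$ belongs to $F_{<C}$.

For the other parts, let $Q$ be $C$-saturated and not closed. Then $Q^+=C$, since otherwise $Q=Q\cap Q^+$ would be closed. Thus
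\begin{equation}
\label{eq:contains}
Q\text{ contains a critical set with closure }C.
\end{equation}

(2) Let $f_P$ be an FD violated by $P$. It is not in $F_{<C}$, so $\lhs(f_P)^+=C$. The set $\lhs(f_P)^{<C}$ is a $C$-saturated subset of $P$ with closure $C$, and therefore equals $P$. By (\ref{eq:contains}), the critical sets with closure $C$ are exactly the minimal sets other than $C$ among the sets $\lhs(f)^{<C}$ with $f\in F$ and $\lhs(f)^+=C$.

(3) Choose a minimal closed set $C$ such that $Z\cap C$ is not closed; the set $R$ is a candidate. Then $Z\cap C$ is $C$-saturated, and (\ref{eq:contains}) applies.
\end{proof}

\begin{example}
\label{ex:main}
Let $\Gamma$ be a graph on $\{1,\dots,p\}$ with $p\ge2$. Take the FDs $a_1\to a_2,\dots,a_p\to a_1$ and, for every edge $e=\{i,j\}$ with $i<j$, the FDs $a_ix_e\to y_e$ and $a_jy_e\to x_e$. The incidence graph contains a subdivision of $\Gamma$, so its treewidth can be arbitrarily large. With $A=\{a_1,\dots,a_p\}$, the critical sets are $\{a_i\}$, $A\cup\{x_e\}$ and $A\cup\{y_e\}$. By Lemma~\ref{lem:crit}(2), no cover has fewer FDs or fewer attribute occurrences. Yet writing $a_1$ in place of $a_i$ and $a_j$ in all FDs for edges gives a cover of treewidth~2.
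\end{example}

\begin{example}
\label{ex:pairs}
Take the FDs $a_ia_j\to z$ for $1\le i<j\le p$. By Lemma~\ref{lem:crit}(2), each pair $a_ia_j$ is a left-hand side in every cover. Thus $\stw\ge p-1$. On the other hand, with new attributes $c_i$, the FDs $a_i\to c_i$, $c_i\to c_{i+1}$ and $c_ia_{i+1}\to z$ form an extension of treewidth at most~3.
\end{example}

\section{Lightest Generators}
\label{sec:light}

Number the attributes arbitrarily and give the $i$-th one the weight $2^n+2^{i-1}$. The weight of a set is the sum of the weights of its elements. Distinct sets then have distinct weights, and a set with fewer elements is lighter.

\begin{definition}
\label{def:gen}
Let $P$ be critical and $C=P^+$. We define
\[
\begin{array}{ll}
L_P & \text{as the lightest } Z\subseteq P \text{ with } Z^{<C}=P,\\
K_P & \text{as the lightest } Z\subseteq C \text{ with } (P\cup Z)^{<C}=C,\\
B_C & \text{as the lightest } Z\subseteq C \text{ with } Z^{<C}=C,\\
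G_C & \text{as the lightest } Z\subseteq C \text{ with } Z^+=C .
\end{array}
\]
\end{definition}

These sets do not depend on the cover. Smallest generators of critical sets are familiar from the theory of shortest covers \cite{Mai80,Wil94}. What matters here is that all ties are broken by the same additive weights.

For the rest of this section, fix a cover $F$, a tree decomposition of its incidence graph with bags of size at most $m$, and FDs $f_P$ as in Lemma~\ref{lem:crit}(2). Consider an edge of the tree, and let $S\subseteq R\cup F$ be the intersection of its two bags. Every vertex outside $S$ occurs on exactly one side of the edge. We write $U$ and $F_U$ for the attributes and FDs outside $S$ on one side, and $W$ and $F_W$ for those on the other side. Put
\[
\hat S=(S\cap R)\cup\{\rhs(f)\mid f\in S\cap F\},\qquad W'=W\cup\hat S .
\]
Then $|\hat S|\le m$. An FD in $F_U$ has no attribute in $W$, and an FD in $F_W$ has all its attributes in $W\cup(S\cap R)$. We call a closed set $C$ \emph{spanned} if $(C\cap\hat S)^+=C$.

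\begin{lemma}
\label{lem:pass}
Let $E\subseteq F$, $Z\subseteq R\setminus W$ and $Q=\cl_E(Z)$. Then $Q\cap W'=\cl_E(Q\cap\hat S)\cap W'$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ holds because $Q$ is closed under $E$. For $\subseteq$, use induction along a derivation of $Q$ from $Z$. There is nothing to show for attributes in $\hat S$. An attribute in $W\setminus\hat S$ is not in $Z$, and the FD producing it is neither in $S$ nor in $F_U$. So this FD is in $F_W$, and its left-hand side consists of earlier attributes from $Q\cap W'$.
\end{proof}

The four sets of Definition~\ref{def:gen} solve problems of a common form. A \emph{task} is a triple $(E,I,D)$ with $E\subseteq F$ and $I\subseteq D\subseteq R$, such that all attributes occurring in $E$ lie in $D$. A set $Z\subseteq D$ is \emph{feasible} if $\cl_E(I\cup Z)=D$. The lightest feasible set is the \emph{solution}. Write $E[D]$ for the FDs of $E$ whose left-hand side lies in $D$. Then $L_P$, $K_P$, $B_C$ and $G_C$ are the solutions of
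\begin{equation}
\label{eq:tasks}
(F_{<C}[P],\emptyset,P),\quad (F_{<C},P,C),\quad (F_{<C},\emptyset,C),\quad (F[C],\emptyset,C),
\end{equation}
respectively. The \emph{$W$-part} of a task is the triple $(E\cap F_W,\;I\cap W,\;D\cap W)$.

\begin{lemma}
\label{lem:exchange}
As $Z$ ranges over the solutions of all tasks with a given $W$-part, $Z\cap W$ takes at most $(2m+1)^m$ values.
\end{lemma}

\begin{proof}
For each task $(E,I,D)$ with solution $Z$, choose a derivation from $I\cup Z$ under $E$ that lists all of $D$. Its \emph{pattern} is its sublist of elements of $S$, in which an attribute is flagged if an FD from $F_W$ producing it occurs earlier in the derivation. There are at most $(2m+1)^m$ patterns.

Let $(E_i,I_i,D_i)$, $i=1,2$, be tasks with the same $W$-part, with solutions $Z_i$, and with derivations $\lambda_i$ of the same pattern. Restrict $\lambda_1$ to $U\cup F_U\cup S$ and $\lambda_2$ to $W\cup F_W\cup S$. The two restrictions have the same sublist on $S$, so they can be merged into one list $\lambda$ that respects both orders. Its attributes are those of $(D_1\setminus W)\cup(D_2\cap W)=D_1$, and its FDs belong to $E_1$. We claim that $\lambda$ is a derivation from $I_1\cup Z$, where $Z=(Z_1\setminus W)\cup(Z_2\cap W)$.

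A listed FD from $F_U$ is preceded by its left-hand side as in $\lambda_1$, and one from $F_W$ as in $\lambda_2$. A listed FD from $S$ is preceded by its left-hand attributes in $W$ as in $\lambda_2$, and by the others as in $\lambda_1$. Now take a listed attribute outside $I_1\cup Z$. If it lies in $U$, or lies in $S$ and is not flagged, then in $\lambda_1$ it is preceded by a producing FD from $F_U\cup S$. If it lies in $W$, or lies in $S$ and is flagged, then in $\lambda_2$ it is preceded by a producing FD from $F_W\cup S$. In both cases this FD survives in $\lambda$, which proves the claim.

So $Z$ is feasible for the first task. It follows that $Z_1\cap W$ is at most as heavy as $Z_2\cap W$. By symmetry the two sets have the same weight, and hence they are equal.
\end{proof}

\begin{lemma}
\label{lem:far}
Let $P$ range over the critical sets with $f_P\in F_U$, and let $C=P^+$.
\begin{enumerate}
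\item[(1)] Each of $L_P\cap W$, $K_P\cap W$, $B_C\cap W$ and $G_C\cap W$ takes at most $2(6m+3)^m$ values.
\item[(2)] $|L_P\cap W|\le m$.
\item[(3)] If $C$ is not spanned, then $|B_C\cap W|\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying Lemma~\ref{lem:pass} to $Z=\lhs(f_P)$, once with $E=F$ and once with $E=F_{<C}$, we get
\begin{equation}
\label{eq:far}
C\cap W'=(C\cap\hat S)^+\cap W',\qquad P\cap W'=(P\cap\hat S)^{<C}\cap W' .
\end{equation}

(1) The \emph{signature} of $P$ consists of $P\cap\hat S$, of $C\cap\hat S$, and of one bit telling whether $C$ is spanned. There are at most $2\cdot3^m$ signatures. By Lemma~\ref{lem:exchange}, it suffices to show that the signature determines the $W$-part of each task in (\ref{eq:tasks}).

If $C$ is spanned, then the signature determines $C$, hence $F_{<C}$, and by (\ref{eq:far}) also $P\cap W'$. This is enough, since FDs in $F_W$ only use attributes in $W'$.

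If $C$ is not spanned, then $(P\cap\hat S)^{<C}=(P\cap\hat S)^+$ by Lemma~\ref{lem:crit}(1). So the signature determines $P\cap W'$ and $C\cap W'$. Moreover, if $f\in F_W$ and $\lhs(f)\subseteq C$, then $\lhs(f)\subseteq(C\cap\hat S)^+\subsetneq C$, and so $f\in F_{<C}$. Hence each of the four tasks $(E,I,D)$ satisfies $E\cap F_W=F_W[D]$, and this set is determined by $D\cap W'$.

(2) By (\ref{eq:far}), the set $(L_P\setminus W)\cup(P\cap\hat S)$ is feasible for the task solved by $L_P$. It therefore has at least $|L_P|$ elements, which gives $|L_P\cap W|\le|\hat S|$.

(3) Here $C\cap W\subseteq(C\cap\hat S)^+=(C\cap\hat S)^{<C}$. So $(B_C\setminus W)\cup(C\cap\hat S)$ is feasible for the task solved by $B_C$, and we conclude as in~(2).
\end{proof}

\begin{lemma}
\label{lem:small}
For every critical set $P$ with $C=P^+$, we have $|G_C|\le m$ or $|K_P|\le m$.
\end{lemma}

\begin{proof}
Let $F_C=\{f\in F\mid\lhs(f)^+=C\}$. Suppose first that two FDs $f,f'\in F_C$ have no common bag. Then $f\in F_U$ and $f'\in F_W$ for some edge of the tree. Lemma~\ref{lem:pass} with $Z=\lhs(f)$ gives $\lhs(f')\subseteq C\cap W'\subseteq(C\cap\hat S)^+$. So $C$ is spanned at this edge, and $|G_C|\le m$.

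Otherwise the subtrees of the FDs in $F_C$ intersect pairwise. By the Helly property of subtrees, one bag contains all of $F_C$. Hence $Z=\{\rhs(f)\mid f\in F_C\}$ has at most $m$ elements. The set $(P\cup Z)^{<C}\subseteq C$ is closed under $F_{<C}\cup F_C=F[C]$, so it is closed. As it contains $P$, it equals $C$. Thus $|K_P|\le m$.
\end{proof}

\noindent\emph{Discussion.} There may be any number of critical sets on one side of a separator. Their lightest generators are chosen without regard to the separator and may well reach to the other side. Lemma~\ref{lem:far} says that all the sets $L_P$ together use only boundedly many attributes there. Lemma~\ref{lem:small} will allow us to use each left-hand side $L_P$, which may be long, in only a few FDs.

\section{Covers of Small Treewidth}
\label{sec:cover}

\begin{definition}
Let $m\ge1$. For a critical set $P$ with $C=P^+$, put $H_P=G_C$ if $|G_C|\le m$, and $H_P=K_P$ otherwise. The \emph{light cover} $F^m$ contains, for every critical set $P$, the FDs
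\[
L_P\to h\quad(h\in H_P)
\]
and, in case $|G_C|\le m$, also the FDs
\[
G_C\to b\quad(b\in B_C).
\]
\end{definition}

\begin{example}
In Example~\ref{ex:main}, let $a_1$ be the lightest attribute, let $x_e$ be lighter than $y_e$, and let $m\ge2$. The non-trivial FDs of $F^m$ are $a_i\to a_1$ and $a_1\to a_i$ for $i>1$, together with $a_1x_e\to y_e$ and $a_1y_e\to x_e$. They have treewidth at most~2, whatever the graph $\Gamma$ is.
\end{example}

\begin{lemma}
\label{lem:iscover}
For every $m$, the set $F^m$ is a cover.
\end{lemma}

\begin{proof}
Every FD contributed by $P$ has a left-hand side with closure $P^+$ and a right-hand side in $P^+$. So every closed set is closed under $F^m$. Suppose that $Z$ is closed under $F^m$ but not closed. Take $P$ and $C$ from Lemma~\ref{lem:crit}(3). Since $L_P\subseteq P\subseteq Z$, we have $H_P\subseteq Z$. Hence $Z\cap C$ contains $B_C$ if $|G_C|\le m$, and it contains $P\cup K_P$ otherwise. Being $C$-saturated, it equals $C$ in either case. This is a contradiction.
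\end{proof}

Let $g(w)=60(w+1)(6w+9)^{w+1}$.

\begin{theorem}
\label{thm:light}
If $\stw(R,F)\le w$, then $\tw(R,F^{w+1})\le g(w)$.
\end{theorem}

\begin{proof}
Put $m=w+1$. The light cover depends only on $\CC$ and the weights. We may therefore assume that $F$ itself has a tree decomposition with bags of size at most $m$, on a tree of maximum degree at most~3. Let $\Gamma$ be the incidence graph of $(R,F^m)$.

\smallskip\noindent
1. \emph{A separator for each tree edge.} Fix an edge $e$ of the tree and use the notation of Section~\ref{sec:light}. Let $X_e$ consist of the following vertices of $\Gamma$, where always $C=P^+$:
\begin{enumerate}
\item[(a)] the attributes in $S$;
\item[(b)] for every $P$ with $f_P\in S$, the attributes in $H_P$ and the FDs $L_P\to h$ with $h\in H_P$;
\item[(c)] for every $P$ such that $C$ is spanned, the attributes in $G_C$;
\item[(d)] for every $P$ with $f_P\in F_U$, the attributes in $L_P\cap W$ and $H_P\cap W$ and, if $C$ is not spanned, those in $B_C\cap W$;
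\item[(e)] the same as in (d) with the two sides exchanged.
\end{enumerate}
By Lemma~\ref{lem:small} we have $|H_P|\le m$. So (a) and (b) contribute at most $m+2m^2$ vertices. There are at most $2^m$ spanned sets, and each has a generator of size at most $m$, so (c) contributes at most $m2^m$. By Lemma~\ref{lem:far}, each of (d) and (e) is a union of at most $8(6m+3)^m$ sets of size at most $m$. Altogether,
\[
|X_e|\le c:=19m(6m+3)^m .
\]

We claim that no FD in $\Gamma-X_e$ has neighbours in both $U$ and $W$. Let the FD be contributed by $P$. If $f_P\in S$, then by (b) it has the form $G_C\to b$ and has at most one neighbour left. So, by symmetry, let $f_P\in F_U$. An FD $L_P\to h$ has no neighbour left in $W$, by (d). An FD $G_C\to b$ has at most one neighbour left if $C$ is spanned, by (c). If $C$ is not spanned, it has no neighbour left in $W$, by (d) and $H_P=G_C$. This proves the claim. Together with (a), it shows that the attributes of any component of $\Gamma-X_e$ lie all in $U$ or all in $W$.

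\smallskip\noindent
2. \emph{From separators to treewidth.} Suppose that $\Gamma$ has treewidth at least $3c+m+1$, and let $\beta$ be a haven. Direct every tree edge $e$ towards a side that contains all attributes of $\beta(X_e)$. Some node $t$ has no outgoing edge. Let $X$ consist of the attributes in the bag of $t$ and of the sets $X_e$ for the edges at $t$. Then $|X|\le3c+m$.

An attribute outside the bag of $t$ lies on the far side of some edge $e$ at $t$. It is therefore not in $\beta(X_e)$, and not in $\beta(X)$. So $\beta(X)$ contains no attribute and consists of a single FD $f$. But then $\beta(X\cup\{f\})$ cannot be contained in $\beta(X)$. Hence the treewidth of $\Gamma$ is at most $3c+m\le g(w)$.
\end{proof}

Finding $G_C$ is NP-hard in general, since $G_R$ is a smallest key \cite{LO78}. However, the sets belonging to $C$ can be found using only the part of the cover that lies below $C$. We can thus use the part of the light cover already built in order to build the rest.

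\begin{lemma}
\label{lem:dp}
Let $(R,E)$ be given with a tree decomposition of width $k\ge2$, and let $I,D,J\subseteq R$ with $J\subseteq D$. The lightest $Z\subseteq D$ with $J\subseteq\cl_E(I\cup Z)$ can be found in time $2^{O(k\log k)}N^{O(1)}$.
\end{lemma}

\begin{proof}
We search for a derivation by dynamic programming over ordered subsets of the bags, as in the PRIMALITY program of \cite{GPW08}. Normalize the decomposition so that it has introduction, removal and branch nodes, with empty bags at the leaves and at the root.

A state is a list of some vertices of the bag, with a flag for each listed attribute. It must list all attributes of $J$ in the bag. Each listed FD must be preceded by those of its left-hand attributes that lie in the bag. The lists at adjacent nodes must agree on the common vertices. An attribute is flagged iff, in this bag or a lower one, it is listed after an FD producing it. When a listed, unflagged attribute outside $I$ is removed, it must belong to $D$, and its weight is charged. At a branch node the flags are united and the costs added. We keep the least cost of every state.

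A derivation from $I\cup Z$ that lists $J$ induces such states, and the charged attributes form a subset of $Z$. Conversely, lists that agree at adjacent nodes can be merged, edge by edge, into a single list. Every incidence between an FD and an attribute occurs in some bag. So the merged list is a derivation from $I$ and the charged attributes, and it contains $J$. There are $2^{O(k\log k)}$ states per node, and all weights have $O(n)$ bits.
\end{proof}

\begin{theorem}
\label{thm:cover}
There is a deterministic algorithm which, given $(R,F)$ and $w$, runs in time $2^{2^{O(w\log w)}}N^{O(1)}$ and either returns a cover together with a tree decomposition of width at most $g(w)$, or correctly reports that $\stw(R,F)>w$.
\end{theorem}

\begin{proof}
Let $m=w+1$. Compute the critical sets, and process the essential sets in order of increasing size. When $C$ is reached, let $E$ consist of the FDs contributed by the critical sets whose closure is a proper subset of $C$. These FDs are already known, and $E=(F^m)_{<C}$. By Lemmas~\ref{lem:crit}(1) and~\ref{lem:iscover}, we have $Z^{<C}=\cl_E(Z)$ for all $Z\subseteq C$.

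Compute a tree decomposition of $(R,E)$ of width at most $g(w)$. If there is none, then $\stw(R,F)>w$ by Theorem~\ref{thm:light}, because $E\subseteq F^m$. Otherwise Lemma~\ref{lem:dp} yields $B_C$, as well as $L_P$ and $K_P$ for all critical $P$ with closure $C$. By (\ref{eq:contains}), a set $Z\subseteq C$ satisfies $Z^+=C$ iff $Z^{<C}$ contains one of these sets $P$. So $G_C$ is found by one more call of Lemma~\ref{lem:dp} for each $P$.

At the end, we test the treewidth of $F^m$ in the same way. There are at most $|F|$ critical sets, and each contributes at most $2n$ FDs. The time bound follows.
\end{proof}

\section{Extensions of Small Treewidth}
\label{sec:ext}

The argument above relies on separators whose attributes belong to $R$. In an extension, a separator may consist entirely of auxiliary attributes. All that remains visible of it is that little information passes between its two sides. We first make this precise and then show how to find a tree of such cuts.

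\subsection{Layouts and Automata}

A \emph{layout} is a rooted tree whose leaves are the attributes and whose inner nodes have two children. Let $R_t$ be the set of leaves below the node $t$. For a family $\HH\subseteq2^R$ and $X\subseteq R$, the \emph{cut matrix} has a row for each $A\subseteq X$ and a column for each $B\subseteq R\setminus X$. Its entry is 1 if $A\cup B\in\HH$, and 0 otherwise. Let $r_\HH(X)$ be its rank over $\mathbb Q$. The \emph{rank of $\HH$ on a layout} is $\max_t r_\HH(R_t)$.

An \emph{$s$-state automaton} on a layout reads a tuple $(Y_1,\dots,Y_b)$ of subsets of $R$. It has at most $s$ states at each node. At a leaf $v$, a function $\delta_v$ maps the $b$ membership bits of $v$ to a state. At an inner node $t$, a function $\delta_t$ maps the states of the children to a state. Some states of the root are accepting. We use two standard facts.
\begin{enumerate}
\item[(A1)] If an $s$-state automaton accepts $\HH$, then the cut matrix of each $R_t$ has at most $s$ distinct rows, and so its rank is at most $s$. Conversely, the distinct rows can serve as states, since the row of a set is determined by the rows of its two parts at the children. A 0/1 matrix of rank $r$ has at most $2^r$ distinct rows, even if a zero row is added. If $\HH$ is given as a list, this automaton can be computed in polynomial time, because every non-zero row belongs to a set $Y\cap R_t$ with $Y\in\HH$.
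\item[(A2)] Fix an MSO formula $\psi(Y_1,\dots,Y_b)$ over the domain $R$ whose atoms, apart from membership and equality, state that a set belongs to one of several families. From $s$-state automata for these families on a common layout, one obtains an automaton for $\psi$ on that layout. One applies the product, complement and subset constructions of \cite{TW68} at each node. The number of states and the time per node are elementary in $s$.
\end{enumerate}

\begin{lemma}
\label{lem:toaut}
If $\etw(R,F)\le w$, then $\CC$ is accepted by a $2^{2^{w+1}}$-state automaton on some layout.
\end{lemma}

\begin{proof}
Take a tree decomposition of width at most $w$ of an extension $(R',F')$. For each $v\in R$, attach a leaf with bag $\{v\}$. Root the tree and make it binary, delete the subtrees containing none of these leaves, and suppress nodes with one child. This gives a layout.

Each non-root node $t$ corresponds to an edge of the decomposition. Let $S$ be the intersection of its bags. There is a partition $R'=X\cup Y$ with $X\cap R=R_t$ which puts the attributes outside $S$ on one side of the edge into $X$, and those on the other side into $Y$. A \emph{choice} prescribes, for each attribute in $S$, whether it belongs to a set $Z'$. It also prescribes, for each FD in $S$, one of $X$ and $Y$ in which the FD has a left-hand attribute outside $Z'$ or its right-hand attribute inside $Z'$.

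There are at most $2^{w+1}$ choices. For each of them, the sets closed under $F'$ that obey it are given by a condition on $Z'\cap X$ together with a condition on $Z'\cap Y$. So the row of $A\subseteq R_t$ is determined by the set of choices whose first condition holds for some $A'\subseteq X$ with $A'\cap R=A$. Now apply (A1).
\end{proof}

For the converse, we write a bottom-up and a top-down traversal as ground datalog rules and read these rules as FDs.

\begin{lemma}
\label{lem:toext}
From an $s$-state automaton accepting $\{(Y,Y')\mid Y'\subseteq Y^+\}$, one can compute in polynomial time an extension of size $O(s^2n)$ together with a tree decomposition of width at most $6s$.
\end{lemma}

\begin{proof}
Introduce attributes $\up_q(t)$ and $\down_q(t)$ for all nodes $t$ and states $q$. Take the following FDs, for all leaves $v$, bits $\varepsilon$, and transitions $q=\delta_t(q_1,q_2)$ at nodes $t$ with children $t_1,t_2$:
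\[
\begin{array}{ll}
\text{bottom-up:} & \emptyset\to\up_{\delta_v(0,\varepsilon)}(v),\qquad v\to\up_{\delta_v(1,\varepsilon)}(v),\\
 & \up_{q_1}(t_1)\;\up_{q_2}(t_2)\to\up_q(t);\\[3pt]
\text{top-down:} & \emptyset\to\down_{q'}(\mathit{root})\quad\text{for every accepting state }q',\\
 & \down_q(t)\;\up_{q_2}(t_2)\to\down_{q_1}(t_1),\\
 & \down_q(t)\;\up_{q_1}(t_1)\to\down_{q_2}(t_2);\\[3pt]
\text{selection:} & \down_{\delta_v(0,1)}(v)\to v .
\end{array}
\]
Start from $Z\subseteq R$ and use only the first two groups. By induction, $\up_q(t)$ is derived iff some input on $R_t$ whose first component lies in $Z$ leads to $q$. Likewise, $\down_q(t)$ is derived iff some input on $R\setminus R_t$ whose first component lies in $Z$ leads from $q$ at $t$ to acceptance. So the selection FD for $v$ becomes applicable iff $v\in(Z\setminus\{v\})^+$.

Hence all of $Z^+$ is derived from $Z$, and no further attribute of $R$ is derived from $Z^+$. This means that we have an extension. For an inner node, take the bag of the at most $6s$ new attributes of the node and its children. For a leaf $v$, take $v$ and its new attributes. Each FD is then added to a pendant copy of one such bag.
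\end{proof}

\subsection{Cut Ranks and Second Derivatives}

The method of Oum and Seymour \cite{OS06} finds layouts for symmetric submodular functions. To apply it, we need such a function that is bounded exactly when $r_\HH$ is. With a variable $x_v$ for each attribute and $\partial_v=\partial/\partial x_v$, let
\[
p=\sum_{Y\in\HH}\ \prod_{v\in Y}x_v,\qquad M_{uv}=p\cdot\partial_u\partial_vp-\partial_up\cdot\partial_vp .
\]
Let $h_\HH(X)$ be the rank of the submatrix $M[X,R\setminus X]$ over the field of rational functions. For a symmetric matrix over any field, the rank of this submatrix is a symmetric submodular function of $X$ \cite{OS06}. It changes by at most~1 when one attribute changes sides.

For $p\ne0$, the matrix $M$ is $p^2$ times the Hessian of $\log p$. The rank of a mixed Hessian was used as a measure of information transfer by Abelson \cite{Abe80}. The vanishing of $M_{uv}$ is used by Shpilka and Volkovich \cite{SV10} to find variable-disjoint factors, which corresponds to the case $h_\HH(X)=0$ below.

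\begin{lemma}
\label{lem:multi}
Let $q\ne0$ be a vector of multilinear polynomials in $z_1,\dots,z_k$ over a field $\mathbb K$. Suppose that $q,\partial_1q,\dots,\partial_kq$ span a space of dimension $d+1$ over $\mathbb K(z_1,\dots,z_k)$. Then the coefficient matrix of $q$, with a row for each entry and a column for each monomial, has rank at most $2^d$.
\end{lemma}

\begin{proof}
Choose $d$ indices, forming a set $J$, such that $q$ and the $\partial_jq$ with $j\in J$ are a basis of that space. Write $\partial_A=\prod_{i\in A}\partial_i$. Let $\Lambda$ be the span, over the rational functions, of the $2^d$ vectors $\partial_Aq$ with $A\subseteq J$.

By the product rule and $\partial_j^2q=0$, the space $\Lambda$ is closed under $\partial_j$ for $j\in J$. For every index $i$ we have $\partial_iq\in\Lambda$, and so $\partial_i\partial_Aq=\partial_A\partial_iq\in\Lambda$ for all $A\subseteq J$. By the product rule again, $\Lambda$ is closed under every $\partial_i$. Thus it contains $\partial_Aq$ for all sets $A$.

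Let $c_A$ be the coefficient vector of the monomial $z^A=\prod_{i\in A}z_i$. Then $\partial_Aq=c_A+\sum_{A'\supsetneq A}z^{A'\setminus A}c_{A'}$. Downward induction on $A$ gives $c_A\in\Lambda$ for all $A$. Since rank does not change under field extensions, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:rank}
For all $\HH$ and $X$, the numbers $h=h_\HH(X)$ and $r=r_\HH(X)$ satisfy $h\le r\le2^{2^h-1}$.
\end{lemma}

\begin{proof}
We may assume $p\ne0$. Let $Y=R\setminus X$, and let $\partial_0$ be the identity. Consider the matrix $\Delta=(\partial_u\partial_vp)$ with $u\in\{0\}\cup X$ and $v\in\{0\}\cup Y$. The Schur complement of its entry $\Delta_{00}=p$ is $M[X,Y]/p$. So $\Delta$ has rank $h+1$.

The polynomial $p$ is a sum of $r$ products, each of a polynomial in the variables of $X$ and one in the variables of $Y$. Each product contributes a matrix of rank at most~1 to $\Delta$. Hence $h+1\le r$.

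For the other bound, let $\mathbb K$ be the field of rational functions in the variables of $X$. The columns of $\Delta$ are $q=(\partial_up)_{u\in\{0\}\cup X}$ and its first derivatives by the variables of $Y$. By Lemma~\ref{lem:multi}, the coefficient matrix of $q$ over $\mathbb K$ has rank at most $2^h$. Write $p=\sum_{B\subseteq Y}q'_Bx^B$, where the $q'_B$ are multilinear in the variables of $X$. The rows of that coefficient matrix are the vector $q'=(q'_B)_B$ and its derivatives $\partial_uq'$ with $u\in X$. We can therefore apply Lemma~\ref{lem:multi} to $q'$ over $\mathbb Q$, with $d\le2^h-1$. The coefficient matrix of $q'$ is the transposed cut matrix.
\end{proof}

\subsection{Computing a Layout}

The entries of $M$ are polynomials, so it is not obvious how to evaluate $h_\HH$ deterministically. We can compute its small values if an automaton for $\HH$ is already known. This suggests splitting a family into two parts and combining their layouts.

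\begin{lemma}
\label{lem:merge}
Let $k\ge1$, and let $\HH_0$ and $\HH_1$ be given by $s$-state automata on possibly different layouts. For a computable function $\theta$, one can in deterministic time $\theta(s,k)\,n^{O(1)}$ either find a layout on which both families have rank at most $2^{2^{6k+2}-1}$, or correctly report that there is no layout on which both have rank at most $k$.
\end{lemma}

\begin{proof}
Let $M_0$ and $M_1$ be the matrices of the two families. Put $\kappa=h_{\HH_0}+h_{\HH_1}$ and $\ell=2k$.

\smallskip\noindent
1. \emph{Small minors.} Let $\mu$ be a minor of $M_i$ of order $d\le3\ell+3$ with disjoint row and column indices. Each of $p$, $\partial_up$ and $\partial_u\partial_vp$ is a sum over $Y\in\HH_i$ of a product with one factor for each attribute $a$. This factor depends only on $x_a$ and on whether $a\in Y$. The square $\mu^2$ is a signed sum of $(d!\,2^d)^2$ products of $4d$ such polynomials.

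Let finite sets $D_a$ of integers be given, and sum one of these products over all points of $\prod_aD_a$. The result is a sum over $(Y_1,\dots,Y_{4d})\in\HH_i^{4d}$ of a product whose factor for $a$ is an integer depending only on the $4d$ membership bits of $a$. We compute it bottom-up along the layout of $\HH_i$, keeping one partial sum for each $4d$-tuple of states. All numbers have polynomially many bits. Thus we can test whether $\mu$ vanishes on $\prod_aD_a$.

The minor $\mu$ has degree at most $2d$ in each variable. Taking each $D_a$ to be a singleton or $\{0,\dots,2d\}$, we can test whether $\mu$ is the zero polynomial, also after substituting integers for some variables. This has two consequences.
\begin{itemize}
\item We can compute $\min(h_{\HH_i}(X),3\ell+3)$ and a non-zero minor of that order. Indeed, a non-singular submatrix which cannot be enlarged by one row and one column has maximum order.
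\item Given $\lambda$ non-zero minors of order at most $d$, we can find an integer point at which none of them vanishes. Fix the variables one by one. At each step, at most $2d\lambda$ values turn some minor into the zero polynomial.
\end{itemize}

\noindent
2. \emph{Small cuts.} Given disjoint $A,B\subseteq R$, we find a set $Z$ with $A\subseteq Z\subseteq R\setminus B$ and $\kappa(Z)\le\ell$, if one exists. We use subgradient descent on the Lov\'asz extension \cite{Lov83}. Let $V=R\setminus(A\cup B)$, and start with any $y\in[0,1]^V$, say $y=0$.

In each round, order $V$ as $v_1,\dots,v_{|V|}$ by non-increasing value of $y$. Put $Z_j=A\cup\{v_1,\dots,v_j\}$ for $0\le j\le|V|$. If $\kappa(Z_j)\le\ell$ for some $j$, we are done. Otherwise part~1 provides an integer point such that the function $\kappa'$, defined like $\kappa$ from the matrices evaluated at this point, satisfies $\kappa'(Z_j)\ge\ell+1$ for all $j$. The function $\kappa'$ is submodular, is at most $\kappa$, and can be evaluated by Gaussian elimination. Let $\gamma_{v_j}=\kappa'(Z_j)-\kappa'(Z_{j-1})\in[-2,2]$. Replace $y$ by $y-\gamma/(4n)$, and clip its coordinates to $[0,1]$.

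Suppose that a suitable $Z$ exists, and let $y^*$ be the indicator vector of $Z\cap V$. Submodularity gives $\kappa'(A)+\gamma\cdot y^*\le\kappa'(Z)\le\ell$. On the other hand, $\kappa'(A)+\gamma\cdot y$ is a convex combination of the values $\kappa'(Z_j)$, so it is at least $\ell+1$. Thus $\gamma\cdot(y-y^*)\ge1$. Since $\|\gamma\|^2\le4n$, the round decreases $\|y-y^*\|^2$ by at least $1/(4n)$. This quantity is at most $n$ initially. So we may give up after $4n^2+1$ rounds.

\smallskip\noindent
3. \emph{The layout.} This part follows \cite{OS06}. Starting from $R$, we split every set $X$ with $|X|\ge2$ and $\kappa(X)\le3\ell+2$ into two non-empty sets satisfying the same bound. If $\kappa(X)\le3\ell$, we split off any single attribute.

Otherwise let $J_i\subseteq R\setminus X$ index a column basis of $M_i[X,R\setminus X]$. Put $\nu(Z)=|Z\cap J_0|+|Z\cap J_1|$, so that $\nu(R)=\kappa(X)>3\ell$. Trying all partitions of $J_0\cup J_1$ in part~2, we look for a set $Z$ with
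\[
\kappa(Z)\le\ell,\qquad \nu(Z)>\ell,\qquad \nu(R\setminus Z)>\ell .
\]
If both families have rank at most $k$ on some layout, then such a set exists. Indeed, let $t$ be a lowest node of that layout with $\nu(R_t)>\ell$. It is not a leaf, so $\nu(R_t)\le2\ell$. Moreover, $\kappa(R_t)\le\ell$ by Lemma~\ref{lem:rank}. So if no $Z$ is found, we may report failure.

The columns $J_i\setminus Z$ lie outside $X\cup Z$ and are independent on the rows $X$. Hence $\kappa(X\cup Z)\ge\nu(R\setminus Z)>\ell\ge\kappa(Z)$. This shows $X\not\subseteq Z$, and by submodularity
\[
\kappa(X\cap Z)\le\kappa(X)+\kappa(Z)-\kappa(X\cup Z)<\kappa(X).
\]
The same holds with $R\setminus Z$ in place of $Z$. We split $X$ into $X\cap Z$ and $X\setminus Z$.

After $n-1$ splits we have a layout with $\kappa(R_t)\le6k+2$ for all $t$. Lemma~\ref{lem:rank} gives the bound on the ranks.
\end{proof}

\begin{proposition}
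\label{prop:layout}
Let two families over $R$ be given as lists, let $k\ge1$, and put $\rho=2^{2^{6k+2}}$. In deterministic fixed-parameter time with parameter $k$, one can either compute $2^\rho$-state automata for both on a common layout, or correctly report that there is no layout on which both have rank at most $k$.
\end{proposition}

\begin{proof}
Let $\HH$ be one of the families and let $R=\{v_1,\dots,v_n\}$. For $i=n,\dots,0$, consider the non-empty families among
\[
\HH_{i,A}=\{Y\in\HH\mid Y\cap\{v_1,\dots,v_i\}=A\}.
\]
There are at most $(n+1)|\HH|$ of them. Their cut matrices arise from those of $\HH$ by setting rows and columns to zero. So on every layout their rank is at most that of $\HH$.

For each of them we compute a layout on which it has rank at most $\rho$, and an automaton by (A1). For a family with at most one member, and in particular for $i=n$, any layout will do. For $i<n$, the family $\HH_{i,A}$ either equals a family of level $i+1$ or is the disjoint union of two. In the second case we apply Lemma~\ref{lem:merge}. A failure shows that $\HH$ has rank above $k$ on every layout. Otherwise both parts have rank at most $\rho/2$ on the new layout, so their union has rank at most $\rho$.

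Level~0 yields an automaton for $\HH$. After treating both given families in this way, we apply Lemma~\ref{lem:merge} and (A1) once more.
\end{proof}

\subsection{From Canonical Families to an Extension}

We cannot apply Proposition~\ref{prop:layout} to $\CC$, which may be exponentially large. Nor can we apply it to the given left-hand sides or agree sets, since they are not determined by $\CC$. We need short lists that are MSO-definable from $\CC$ and from which $\CC$ is MSO-definable.

\begin{theorem}
\label{thm:ext}
There are an elementary function $g^*$, a computable function $\theta$, and a deterministic algorithm with the following property. Given $w$ and a schema, presented by FDs or by a table, it runs in time $\theta(w)N^{O(1)}$. It either returns an extension of size at most $g^*(w)\,n$ with a tree decomposition of width at most $g^*(w)$, or correctly reports that the extension treewidth exceeds~$w$.
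\end{theorem}

\begin{proof}
Let $\PP$ be the family of critical sets and $\EE$ the family of essential sets. Let $\MM$ be the family of closed sets that differ from the intersection of their closed proper supersets. The definitions of these three families are fixed MSO formulae over $\CC$. By Lemma~\ref{lem:toaut}, (A2) and (A1), there is an elementary function $k(w)$ such that, if $\etw\le w$, all three have rank at most $k(w)$ on a common layout.

If FDs are given, we compute $\PP$ and $\EE$ by Lemma~\ref{lem:crit}(2). By Lemma~\ref{lem:crit}(3),
\[
Z\in\CC\iff\forall P\in\PP\ \bigl(P\subseteq Z\to\exists C\in\EE\ \ P\subseteq C\subseteq Z\bigr).
\]
If a table is given, we compute $\MM$. It consists of the agree sets that differ from the intersection of the agree sets properly containing them. By downward induction, every closed set is an intersection of members of $\MM$. Hence
\[
Z\in\CC\iff\forall v\notin Z\ \exists Y\in\MM\ (Z\subseteq Y\wedge v\notin Y).
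\]

Apply Proposition~\ref{prop:layout} with $k=k(w)$ to $\PP$ and $\EE$, or to two copies of $\MM$. A failure proves $\etw>w$. Otherwise the displayed formulae and (A2) give automata for $\CC$ and for $\{(Y,Y')\mid Y'\subseteq Y^+\}$ whose number of states is elementary in $w$. Lemma~\ref{lem:toext} completes the proof.
\end{proof}

\noindent\emph{Discussion.} By Lemmas~\ref{lem:toaut} and~\ref{lem:toext} and by (A2), a class of schemas has bounded extension treewidth iff its families of closed sets are accepted by automata with boundedly many states. Theorem~\ref{thm:ext} thus covers every class whose closed sets can be recognized by a finite-state computation along some tree on the attributes. Neither the tree nor the automaton has to be supplied.

\section{Applications to Database Design}
\label{sec:work}

\subsection{Queries via Monadic Datalog}

A \emph{closure query} is an MSO formula over the domain $R$ with at most one free individual variable and no free set variables. It may use atoms $\Closed(X)$ and unary predicates on the attributes. The set $X^+$ is definable as the least closed superset of $X$. Hence the following are closure queries.
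\begin{itemize}
\item \emph{PRIMALITY:} $\mathit{prime}(x)\equiv\exists Y\,(\Closed(Y)\wedge x\notin Y\wedge(Y\cup\{x\})^+=R)$. This is the characterization used in \cite{GPW08}.
\item \emph{Boyce--Codd normal form:} $\forall X\,(\Closed(X)\vee X^+=R)$.
\item \emph{Third normal form:} $\forall X\,\forall x\,\bigl(x\in X^+\setminus X\to(X^+=R\vee\mathit{prime}(x))\bigr)$.
\end{itemize}
The same holds for their versions for a subschema marked by a unary predicate.

\begin{theorem}
\label{thm:mso}
For some computable function $\theta$, a closure query $\varphi$ can be evaluated in time $\theta(|\varphi|,w)N^{O(1)}$ on every schema of extension treewidth at most $w$, presented by FDs or by a table. The number $w$ need not be known. After a preprocessing step that does not depend on $\varphi$, the query is answered in time $\theta(|\varphi|,w)\,n$ by a quasi-guarded monadic datalog program in the sense of \cite{GPW08}.
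\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:ext} with parameters $1,2,\dots$ until it returns an extension $(R',F')$ and a tree decomposition. This happens at $w$ at the latest. Represent $(R',F')$ as a finite structure as in \cite{GPW08}, and mark $R$ by a unary predicate. Relativize $\varphi$ to $R$, and replace $\Closed(X)$ by the MSO formula stating that $X=X'\cap R$ for some $X'$ closed under $F'$.

By \cite[Theorem~4.5]{GPW08} and the discussion following it, every unary or Boolean MSO query is definable by a quasi-guarded monadic datalog program over a structure and its normalized tree decomposition. The program is effectively constructed from the query and the width. By \cite[Theorem~4.4]{GPW08}, it is evaluated in time proportional to the product of the program size and the data size. For fixed $w$, the data size is $O(n)$.
\end{proof}

If the semantic treewidth is bounded and FDs are given, the cheaper algorithm of Theorem~\ref{thm:cover} suffices. The hand-written PRIMALITY programs of \cite{GPW08} can then be run on its output without any change.

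\subsection{Dependency Discovery}

\begin{theorem}
\label{thm:table}
There is a deterministic algorithm which, given a table and $w$, runs in time $\theta(w)N^{O(1)}$ for a computable $\theta$. It either returns a cover of the FDs of the table with treewidth at most $g(w)=2^{O(w\log w)}$, or correctly reports that they have no cover of treewidth at most $w$.
\end{theorem}

\begin{proof}
We first show that a cover of treewidth at most $w$ has at most $w(2^w+1)n$ non-trivial FDs. Its incidence graph has a chordal supergraph, with an ordering in which the later neighbours of each vertex form a clique of size at most $w$. At most $wn$ FDs come after one of their attributes. The attributes of any other FD form a clique of size at most $w$. Such a clique consists of its first attribute and some later neighbours of that attribute, so there are at most $2^wn$ of them. Each is the attribute set of at most $w$ non-trivial FDs. By Lemma~\ref{lem:crit}(2), $\stw\le w$ therefore implies $|\PP|\le w(2^w+1)n$.

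Now run the algorithm of Theorem~\ref{thm:ext}. If it fails, then $\stw\ge\etw>w$. Otherwise it has computed an automaton for $\CC$, and (A2) gives one for $\PP$. A bottom-up pass decides whether a partial choice of membership bits extends to an accepted set. So we can list $\PP$ with polynomial delay by backtracking. If the list exceeds the bound above, we report failure.

Otherwise we compute the closures $P^+$ from the agree sets. The FDs $P\to b$ with $P\in\PP$ and $b\in P^+$ form a cover by Lemma~\ref{lem:crit}(3). We pass this cover to the algorithm of Theorem~\ref{thm:cover}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have shown that the tractability of database design under bounded treewidth does not depend on how the schema is presented. If a cover or an extension of small treewidth exists, then one of bounded treewidth can be found in fixed-parameter time, from arbitrary FDs or from a table. The monadic datalog approach of \cite{GPW08} then applies.

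FDs are definite Horn clauses, and some restriction of this kind is necessary. An analogue of Theorem~\ref{thm:cover} for arbitrary sets of clauses would imply $\mathrm P=\mathrm{NP}$, already for $w=1$. An unsatisfiable set of clauses is equivalent to the empty clause, so a failure would prove satisfiability. A success would reduce the question to an instance of bounded treewidth.

Our algorithms approximate the two widths and do not compute them exactly. The loss is $2^{O(w\log w)}$ for covers and a tower of fixed height for extensions. We have not implemented the algorithms, and we make no claim about their practical performance. It remains open whether a cover of treewidth polynomial in $w$ can be found in fixed-parameter time, and whether $\stw\le w$ can be decided exactly in polynomial time for every fixed~$w$.

\end{document}
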